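\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Sharp Limits of Edge-Decoupled Strategies in Double-Integrator
Graphical Games with Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how close edge-decoupled control can come to an open-loop Nash equilibrium in the consensus game of input-delayed double integrators. An edge rule computes the relative input on each link from the initial relative state of that link. Its Nash gap is the largest gain from a unilateral deviation when all initial relative states on links have norm at most one. We assume bounded degrees and delay, weights bounded above and away from zero, and a leader with constant velocity. On every connected graph of depth $D\ge3$ and for every control horizon $h\ge1$, the least gap of all edge rules, linear or not, has order $\min\{h^3,D^{3/4}\}$. With uniform weights, the existing edge solution has a gap of order $D^2$. For uniform weights and long horizons we prove two further results. On $2$-connected regular graphs we find the exact asymptotic constant, which is attained by solving the edge problem with a complex control weight and taking the real part. If each link may also read the links within distance $k\le D/3-1$, the least gap has order $D^{3/4}(k+1)^{-5/4}$ on a path, but keeps the order $D^{3/4}$ on a complete binary tree.
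\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{gents} in a network often pursue a common behavior while each pays for its own control effort. Differential graphical games (DGGs) model this situation \cite{Vam}, and their Nash equilibria are control laws that no agent wants to abandon. In general, however, an equilibrium cannot be computed from the information of graph neighbors alone \cite{Lopez}.

One response is to move the problem from the nodes to the edges \cite{JP,Jond}. For double integrators with input delay, Jond \cite{Jond} assigns an optimal control problem (OCP) to each link and solves it explicitly. The agents' inputs are recovered by adding relative inputs along paths from the leader, and the result is presented as the open-loop Nash equilibrium. The passage to edges, though, charges $r|u_i-u_j|^2$ where player $i$ pays $r|u_i|^2$. (There is no such discrepancy in \cite{JY}, where the relative input is by definition the decision variable.) An agent far from the leader inherits the accelerations of all links upstream, and may gain by refusing them.

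In this paper, we ask how small this gain can be made by \emph{any} design of the edge controllers. Let $D$ be the largest distance from the leader, and let $h$ be the horizon minus the delay. Under the standing assumptions of Section~\ref{sec:game}, our results relate to earlier work as follows.
\begin{enumerate}
\item On every connected graph with $D\ge3$, the least Nash gap of an edge-decoupled design has order $\min\{h^3,D^{3/4}\}$. With uniform weights, the design of \cite{Jond} has a gap of order $D^2$, so it is not an equilibrium. Replacing its control weight by $D$ gives the optimal order (Theorem~\ref{th:order}).
\item On $2$-connected $d$-regular graphs with uniform weights, as $D\to\infty$ and $h^4/D\to\infty$, the least gap is asymptotic to $c_*d^{1/4}(rD)^{3/4}$ with an explicit $c_*\approx0.6165$. An asymptotically optimal design is the real part of the edge solution of \cite{Jond} at a complex control weight (Theorem~\ref{th:const}).
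\item Neuman and Tuschmann \cite{NT} construct local approximate equilibria of sparse stochastic games under a contraction condition. Cirant and Redaelli \cite{CR} localize equilibria independently of the horizon when the coupling is weak enough. These are upper bounds, exponentially small in the information radius. For the present game with uniform weights and long horizons, we give matching upper and lower bounds for radii $k\le D/3-1$. The gap decays like $(k+1)^{-5/4}$ on a path, and its order does not depend on $k$ on a binary tree (Theorem~\ref{th:radius}).
\end{enumerate}
Lower bounds for local control are known for network coherence \cite{Bamieh} and string stability \cite{MB}; they concern disturbance response and not incentives. Our lower bounds compare initial states that look the same locally. This device comes from distributed computing \cite{Linial}, whose methods were applied to static graphical games in \cite{Hirvonen}. We know of no earlier bounds on the Nash gap of edge-decoupled strategies.

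Section~\ref{sec:pre} fixes notation and Section~\ref{sec:game} defines the game and the gap. Section~\ref{sec:main} contains the theorems, Section~\ref{sec:ex} applies them to rings and platoons, and Section~\ref{sec:con} concludes. The longer estimates are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Graph Theory}
Let $\mathcal G(\mathcal V,\mathcal E)$ be a connected simple graph on $\mathcal V=\{0,\dots,N\}$. As in \cite{Jond}, the two ends of an edge are neighbors of each other, so orientations only fix signs. Node $i$ has neighbor set $\mathcal N_i$ and degree $d_i$, and $(Lw)_i=\sum_{j\in\mathcal N_i}(w_i-w_j)$. The \emph{depth} is $D=\max_i\dist(0,i)$. Distances between edges are measured in the line graph, so distinct edges with a common end are at distance one. We use the standard fact that any two edges of a $2$-connected graph lie on a common cycle.

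\subsection{Quadratic Forms}
For scalar or vector functions in the Sobolev space $H^2(0,h)$ and weights $\mu_e,\omega_e>0$, put
\begin{align*}
\langle g,\varphi\rangle&=\int_0^h g''\cdot\varphi''\,dt,\\
Q_e(g,\varphi)&=\mu_e\int_0^h(g\cdot\varphi+g'\cdot\varphi')\,dt
+\omega_e\big(g(h)\cdot\varphi(h)+g'(h)\cdot\varphi'(h)\big),
\end{align*}
and $Q_e(g)=Q_e(g,g)$. The form with weights $(1,\omega)$, for a fixed $\omega$, is denoted by $Q$. The weights are \emph{uniform} if $Q_e=Q$ for all edges $e$. The space
\[
X=\{\varphi\in H^2(0,h):\varphi(0)=\varphi'(0)=0\}
\]
is a Hilbert space under $\langle\cdot,\cdot\rangle$.

\section{Differential Graphical Game}\label{sec:game}
The agents obey $\ddot p_i(t)=u_i(t-\tau)$ in $\mathbb R^q$, with $u_i=0$ at negative times. Agent $0$ is a leader with $u_0=0$. For an edge $e=\{i,j\}$, let $z_e=(p_i-p_j,\dot p_i-\dot p_j)$. Player $i\in\{1,\dots,N\}$ chooses an open-loop input $u_i\in L^2$ to minimize the performance index of \cite{Jond},
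\[
J_i=\sum_{e\ni i}\Big(\omega_e|z_e(T)|^2+\mu_e\int_0^T|z_e(t)|^2dt\Big)
+r\int_0^T|u_i(t-\tau)|^2dt .
\]

\emph{Standing assumptions.} We fix $\Lambda\ge1$ and assume
\[
d_i\le\Lambda,\qquad 0\le\tau\le\Lambda,\qquad
\mu_e,\omega_e,\omega,r\in[1/\Lambda,\Lambda],\qquad h:=T-\tau\ge1 .
\]
The positive constants $c,C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\Lambda$.

Let $f(t)=\tau+t$. On $[0,h]$, the shifted trajectory $y_i(t)=p_i(t+\tau)$ is
\[
y_i=\bar y_i+U_i,\qquad \bar y_i=p_i(0)+\dot p_i(0)f,\qquad U_i\in X^q,\quad U_i''=u_i .
\]
Up to a term that no input affects, $J_i=r\langle y_i,y_i\rangle+\sum_{j\in\mathcal N_i}Q_{ij}(y_i-y_j)$. Replacing $U_i$ by $U_i+\varphi$ changes $J_i$ by $2\ell_i(\varphi)+\|\varphi\|_i^2$, where
\[
\ell_i(\varphi)=r\langle y_i,\varphi\rangle+\sum_{j\in\mathcal N_i}Q_{ij}(y_i-y_j,\varphi),
\qquad
\|\varphi\|_i^2=r\langle\varphi,\varphi\rangle+\sum_{j\in\mathcal N_i}Q_{ij}(\varphi).
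\]
The most that player $i$ can gain by deviating is therefore
\begin{equation}\label{eq:regret}
R_i=\sup_{0\ne\varphi\in X^q}\ell_i(\varphi)^2/\|\varphi\|_i^2 .
\end{equation}

\begin{definition}
An \emph{edge rule of radius $k$} is a map $\cR$ from initial states to inputs $(u_1,\dots,u_N)$ such that, for every edge $e=\{i,j\}$, the relative input $u_i-u_j$ is determined by the values $z_{e'}(0)$ on the edges $e'$ within distance $k$ of $e$. Its \emph{Nash gap} is
\[
\gap(\cR)=\sup\Big\{\max_{1\le i\le N}R_i:\ |z_e(0)|\le1\text{ for all }e\in\mathcal E\Big\}.
\]
The infimum of $\gap(\cR)$ over edge rules of radius $k$ is denoted by $\eps_k^*$.
\end{definition}

A rule may be nonlinear, may differ from edge to edge, and may use the whole graph and all parameters. Relaying inputs from the leader is free. Every strategy in which each player uses only the states, relative to its own, of the agents within $k$ hops is an edge rule of radius $k$.

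An exact equilibrium exists, since all $\ell_i$ vanish at the minimizer of the strongly convex potential $r\sum_i\langle y_i,y_i\rangle+\sum_{\{i,j\}\in\mathcal E}Q_{ij}(y_i-y_j)$; cf.\ \cite{MS}. Its inputs depend only on the $z_e(0)$. Thus $\eps_k^*=0$ once every edge sees all edges, and a positive gap is due to locality alone.

For a control weight $\zeta>0$, the \emph{edge OCP} minimizes $\zeta\langle g,g\rangle+Q(g)$ over $g\in\bar y_i-\bar y_j+X^q$. Its solution is characterized by
\begin{equation}\label{eq:edge}
\zeta\langle g,\varphi\rangle+Q(g,\varphi)=0\qquad\text{for all }\varphi\in X^q .
\end{equation}
The solution is the same linear function of $z_e(0)$ on every edge. Hence the prescriptions $y_i-y_j=g$ are consistent around cycles and define a rule $\cR(\zeta)$ of radius $0$. For uniform weights, the edge OCPs of \cite{Jond} give $\cR(r)$. We work with \eqref{eq:edge} and do not use the closed-form expressions of \cite{Jond}.

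\section{Main Results}\label{sec:main}
We first find the order of $\eps_0^*$. We then diagonalize the game to obtain the sharp constant and the effect of the radius.

Call $v\in\mathbb R^{\mathcal V}$ a \emph{profile} if $|v_i-v_j|\le1$ on every edge. Our lower bounds on $\eps_k^*$ use a rule only through the following lemma.

\begin{lemma}\label{lem:odd}
Let a rule of radius $k$ have gap $\eps<\infty$. For every profile $v$ there are scalar trajectories $y_i^v=v_if+U_i^v$, with $U_i^v\in X$ and $U_0^v=0$, such that:
\begin{enumerate}
\item[(a)] for these trajectories, $|\ell_i(\varphi)|\le\sqrt\eps\,\|\varphi\|_i$ for all $i\ge1$ and $\varphi\in X$;
\item[(b)] for every edge $\{i,j\}$, the difference $U_i^v-U_j^v$ is an odd function of the increments of $v$ on the edges within distance $k$. In particular, it vanishes when these increments vanish.
\end{enumerate}
If $k=0$, each edge $e=\{i,j\}$ has a function $g_e\in f+X$ such that
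\begin{equation}\label{eq:ge}
y_i^v-y_j^v=(v_i-v_j)g_e\qquad\text{for every integer-valued profile }v.
\end{equation}
\end{lemma}
\begin{proof}
Run the rule from the two initial states $p_i(0)=0$, $\dot p_i(0)=\pm(v_i,0,\dots,0)$. Let $y^v$ be half the difference of the first coordinates of the two outcomes. Part (a) follows from \eqref{eq:regret}, because $\ell_i$ is linear in the trajectories. Part (b) holds by construction. It gives \eqref{eq:ge}, since the increments of an integer profile lie in $\{0,\pm1\}$.
\end{proof}

Define the values of the edge OCP for a unit velocity error and a unit position error by
\[
\Phi_f(\rho)=\min_{g\in f+X}\big(\rho\langle g,g\rangle+Q(g)\big),\qquad
\Phi_1(\rho)=\min_{g\in 1+X}\big(\rho\langle g,g\rangle+Q(g)\big).
\]
Both are nondecreasing in $\rho$, and $\Phi_1+\Phi_f\le Q(1)+Q(f)\lesssim h^3$. The next lemma is proved in Appendix~\ref{app:value}.

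\begin{lemma}\label{lem:value}
Let $\rho=s^4$ with $s\ge1$. Then $\Phi_1(\rho)\le Cs$ and $\Phi_f(\rho)\le\sqrt2s^3+Cs^2$. If $s\le h$, then $\Phi_f(\rho)\ge\sqrt2s^3/(1+Cs/h)$.
\end{lemma}

\begin{theorem}\label{th:order}
Under the standing assumptions, let $\mathcal G$ be any connected graph of depth $D\ge3$. Then
\[
\eps_0^*\asymp\gap(\cR(D))\asymp\min\{h^3,D^{3/4}\}.
\]
If the weights are uniform, then $\gap(\cR(r))\asymp D^2$.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Let $|z_e(0)|\le1$ on all edges. Under $\cR(\zeta)$, every edge trajectory satisfies $Q(g)\le2(\Phi_1+\Phi_f)(\zeta)$, by comparison with a linear combination of the two scalar minimizers. Sum \eqref{eq:edge} along a shortest path from $0$ to $i$, and recall that $y_0''=0$. This expresses $\langle y_i,\varphi\rangle$ as a sum of at most $D$ terms $-Q(g,\varphi)/\zeta$. The Cauchy--Schwarz inequality, $Q_e\asymp Q$, and $Q(\varphi)\lesssim\|\varphi\|_i^2$ now give
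\[
\gap(\cR(\zeta))\lesssim(1+D/\zeta)^2\,(\Phi_1+\Phi_f)(\zeta).
\]
Both upper bounds follow from Lemma~\ref{lem:value} and the remarks before it.

\emph{Test functions.} Fix a smooth $\eta_0$ that equals $1$ near $0$ and vanishes on $[1/2,\infty)$. For $1\le s\le h$, put
\[
\eta(t)=(1+t^2/2)\,\eta_0(t/s),\qquad \psi=\eta-\eta'',\qquad \chi=\eta''''.
\]
Near $0$ we have $\psi=t^2/2$ and $\chi=0$, and both functions vanish near $h$. In particular $\psi,\chi\in X$. Since $|\eta^{(j)}|\lesssim s^{2-j}$ for $j\le6$,
\[
\|\psi\|_i\lesssim s^{5/2},\qquad \|\chi\|_i\lesssim s^{-3/2}.
\]
For $g\in H^2(0,h)$, integration by parts gives $\langle g,\psi\rangle=-g'(0)+\int g\psi''''$ and $Q_e(g,\chi)=\mu_e\int g(\chi-\chi'')$. As $\psi''''=\chi-\chi''$, we obtain
\begin{equation}\label{eq:key}
g'(0)=\mu_e^{-1}Q_e(g,\chi)-\langle g,\psi\rangle .
\end{equation}

\emph{Lower bounds.} Take a rule of radius $0$ and gap $\eps$, and a shortest path $0=i_0,i_1,\dots,i_D$ to a deepest node. For $2\le l\le D-1$, let $e_l=\{i_{l-1},i_l\}$.

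First let $v$ be the indicator of $i_l$. By \eqref{eq:ge}, the trajectories of player $i_{l-1}$ and of all its neighbors except $i_l$ are zero. Lemma~\ref{lem:odd}(a) for this player yields
\[
|Q_{e_l}(g_{e_l},\chi)|\lesssim\sqrt\eps\,s^{-3/2}.
\]
Next let $v_j=\min\{\max\{\dist(0,j),1\},D-1\}-1$. This profile is constant on $i_D$ and its neighbors, so
\begin{equation}\label{eq:far}
\ell_{i_D}(\varphi)=r\sum_{l=2}^{D-1}\langle g_{e_l},\varphi\rangle .
\end{equation}
Hence $|\sum_l\langle g_{e_l},\psi\rangle|\lesssim\sqrt\eps\,s^{5/2}$. Since $g_{e_l}'(0)=1$, summing \eqref{eq:key} over $l$ gives
\[
D-2\lesssim\sqrt\eps\,\big(Ds^{-3/2}+s^{5/2}\big).
\]
With $s=\min\{h,D^{1/4}\}$, this implies $\eps\gtrsim s^3$, as claimed.

Finally, consider $\cR(r)$ with uniform weights. By \eqref{eq:edge} and \eqref{eq:key}, $\langle g_{e_l},\psi+r\chi\rangle=-1$. Taking $s=1$ and $\varphi=\psi+r\chi$ in \eqref{eq:far} gives $D-2\lesssim\sqrt\eps$.
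\end{proof}

The exponent $3/4$ balances two effects. A link that closes its error slowly leaves a large gain to the player at its end. Links that close their errors quickly leave a large gain to the players downstream. The two gains match at the time scale $D^{1/4}$.

From now on the weights are uniform. The form $Q$ is positive definite on $X$, and it is compact because $X$ embeds compactly in $C^1[0,h]$. Thus $X$ has an orthonormal basis $(\varphi_n)$ with $Q(\varphi_n,\cdot)=\kappa_n\langle\varphi_n,\cdot\rangle$ on $X$ and $\kappa_n>0$. Define, coordinatewise,
\begin{gather*}
a_n=Q(1,\varphi_n),\qquad b_n=Q(f,\varphi_n),\qquad m_n=b_n^2/\kappa_n,\\
F_{i,n}=a_np_i(0)+b_n\dot p_i(0),\qquad
W_{i,n}=Q(y_i,\varphi_n)=F_{i,n}+\kappa_n\langle U_i,\varphi_n\rangle .
\end{gather*}
The sequences $(a_n)$ and $(b_n)$ represent bounded functionals on $X$, so they are square summable. Formula \eqref{eq:regret} becomes
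\begin{equation}\label{eq:modal}
R_i=\sum_n\frac{|E_{i,n}|^2}{r+d_i\kappa_n},\qquad
E_{i,n}=\frac r{\kappa_n}(W_{i,n}-F_{i,n})+(LW_{\cdot,n})_i .
\end{equation}

For the solution of \eqref{eq:edge}, the function $g-(\bar y_i-\bar y_j)$ has coefficients $-(F_{i,n}-F_{j,n})/(\kappa_n+\zeta)$. With the forms extended bilinearly, this remains the unique solution for every $\zeta\in\mathbb C\setminus(-\infty,0]$. For such $\zeta$ we define $\cR(\zeta)$ by $y_i-y_j=\Re g$. It is a real, linear rule of radius $0$.

The next lemma describes the weights $m_n$ and is proved in Appendix~\ref{app:modes}.

\begin{lemma}\label{lem:modes}
Let $S(\rho)=\sum_nm_n\rho/(\kappa_n+\rho)$.
\begin{enumerate}
\item[(a)] For $\rho\ge1$, we have $S(\rho)\lesssim\rho^{3/4}$ and $\sum_n(a_n^2/\kappa_n)\rho/(\kappa_n+\rho)\lesssim\rho^{1/4}$.
\item[(b)] There are $\theta\in(0,1)$ and $\rho_0\ge1$, depending only on $\Lambda$, such that
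\[
\sum_{n:\ \theta\rho\le\kappa_n\le\rho/\theta}m_n\gtrsim\rho^{3/4}
\qquad\text{for }\rho_0\le\rho\le h^4 .
\]
\item[(c)] Let $\Psi$ be continuous on $[0,\infty)$, with $\Psi(\sigma)=O(\sigma^{-2})$ at infinity. If $\rho\to\infty$ and $h^4/\rho\to\infty$, then
\[
\rho^{-3/4}\sum_nm_n\Psi(\kappa_n/\rho)\to I[\Psi]:=\frac1\pi\int_0^\infty\Psi(\sigma)\sigma^{-1/4}d\sigma .
\]
\end{enumerate}
\end{lemma}

Let $\Gamma(\alpha)=\sqrt2\sin\alpha\sin(\alpha/4)$ for $0<\alpha<\pi$. With $x=\cos(\alpha/4)$, we have $\Gamma=4\sqrt2\,x(1-x^2)(2x^2-1)$, which is stationary when $10x^4-9x^2+1=0$. The maximizer and the maximum of $\Gamma$ are therefore
\[
\alpha_*=4\arccos\sqrt{\frac{9+\sqrt{41}}{20}}\approx2.0000,\qquad
c_*=\Gamma(\alpha_*)\approx0.6165 .
\]

\begin{theorem}\label{th:const}
Fix $d\ge2$, $r$, $\omega$ and $\tau$, and let the weights be uniform. Along any sequence of $2$-connected $d$-regular graphs and horizons with $D\to\infty$ and $h^4/D\to\infty$,
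\[
\eps_0^*=(c_*+o(1))\,d^{1/4}(rD)^{3/4}.
\]
The gap of $\cR(\zeta)$ with $\zeta=(rD/d)\,\mathrm e^{\ii\alpha_*}$ has the same asymptotics.
\end{theorem}
\begin{proof}
For $0<\alpha<\pi$ and $\sigma\ge0$, put $\Delta=|\sigma+\mathrm e^{\ii\alpha}|^2=\sigma^2+2\sigma\cos\alpha+1$ and
\[
A=\Re\frac1{\sigma+\mathrm e^{\ii\alpha}}=\frac{\sigma+\cos\alpha}\Delta,\qquad
B=1-\sigma A=\frac{1+\sigma\cos\alpha}\Delta,\qquad
\Psi=\frac{\sin^2\alpha}\Delta\le1 .
\]
Direct calculation gives
\[
A^2+B^2-2AB\cos\alpha=\Psi,\qquad \partial_\alpha\Psi=2AB\sin\alpha .
\]
The beta integral gives
\begin{equation}\label{eq:beta}
\frac1\pi\int_0^\infty\frac{\sigma^{-1/4}}{\sigma+\lambda}\,d\sigma=\sqrt2\,\lambda^{-1/4},
\qquad\lambda\in\mathbb C\setminus(-\infty,0].
\end{equation}
Its imaginary part at $\lambda=\mathrm e^{\ii\alpha}$ shows that $I[\Psi]=\Gamma(\alpha)$. Differentiating under the integral sign gives $2I[AB]\sin\alpha=\Gamma'(\alpha)$. We now fix $\alpha=\alpha_*$, so that
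\begin{equation}\label{eq:I}
I[AB]=0,\qquad I[A^2+B^2]=I[\Psi]=c_* .
\end{equation}

\emph{Upper bound.} Let $\rho=rD/d$, and let $A_n,B_n$ be the values of $A,B$ at $\sigma=\kappa_n/\rho$. Under $\cR(\rho\mathrm e^{\ii\alpha})$ we have $\langle U_i,\varphi_n\rangle=-A_n(F_{i,n}-F_{0,n})/\rho$. Hence
\[
E_{i,n}=-\frac dD A_n(F_{i,n}-F_{0,n})+B_n(LF_{\cdot,n})_i ,
\qquad R_i\le\sum_n\frac{|E_{i,n}|^2}{d\kappa_n}.
\]
Split $E_{i,n}$ into the parts due to initial positions and initial velocities. Since $|A|+|B|\lesssim(1+\sigma)^{-1}$, Lemma~\ref{lem:modes}(a) bounds the last sum for the position part by $C\rho^{1/4}$.

The velocity part is $db_n(A_n\xi+B_n\xi')$, where $\xi=-(\dot p_i(0)-\dot p_0(0))/D$ and $\xi'=(L\dot p(0))_i/d$. These vectors have norm at most one and do not depend on $n$. The sum for this part is thus at most
\[
d\sum_nm_n(A_n^2+B_n^2)+2d\Big|\sum_nm_nA_nB_n\Big|=(c_*+o(1))\,d\rho^{3/4},
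\]
by Lemma~\ref{lem:modes}(c) and \eqref{eq:I}. Both estimates are uniform in the player and the initial state. The triangle inequality and $d\rho^{3/4}=d^{1/4}(rD)^{3/4}$ give the upper bound.

\emph{Lower bound.} Take any rule of radius $0$ and gap $\eps$. Two distinct edges $e,e'$ lie on a common cycle and cut it into two arcs. Let $v$ be the indicator of one arc. Summing \eqref{eq:ge} around the cycle gives $g_e=g_{e'}$. Thus all edges have the same response $g=f+\sum_nx_n\varphi_n$.

Let $\dist(0,i)=D$, and define two profiles by
\[
v_j^+=\max\{D-2-\dist(i,j),0\},\qquad
v_j^-=\begin{cases}\max\{D-\dist(i,j),0\},&j\ne i,\\ D-2,&j=i.\end{cases}
\]
They satisfy $v_0^\pm=0$, $v_i^\pm=D-2$ and $(Lv^\pm)_i=\pm d$. Put
\[
\hat\rho=r(D-2)/d,\qquad\sigma_n=\kappa_n/\hat\rho,\qquad
\hat A_n=-\hat\rho x_n,\qquad\hat B_n=b_n+\kappa_nx_n .
\]
Lemma~\ref{lem:odd}(a) and \eqref{eq:modal} give, for both signs,
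\[
\eps\ge d^2\sum_n\frac{(\hat A_n\mp\hat B_n)^2}{r+d\kappa_n}.
\]
Average these inequalities with weights $(1\pm\cos\alpha)/2$. The numerator becomes $|\hat B_n-\hat A_n\mathrm e^{\ii\alpha}|^2$. Since $\sigma_n\hat A_n+\hat B_n=b_n$,
\[
\Im\big[(\hat B_n-\hat A_n\mathrm e^{\ii\alpha})(\sigma_n+\mathrm e^{-\ii\alpha})\big]=-b_n\sin\alpha ,
\]
so this numerator is at least $b_n^2\Psi(\sigma_n)$. Using $\Psi\le1$, we get
\[
\eps\ge d\sum_nm_n\Psi(\sigma_n)\frac{d\kappa_n}{r+d\kappa_n}
\ge d\sum_nm_n\Psi(\sigma_n)-dS(r/d).
\]
The last term is bounded, by Lemma~\ref{lem:modes}(a) and the monotonicity of $S$. By Lemma~\ref{lem:modes}(c) and \eqref{eq:I}, the right side is $(c_*+o(1))d\hat\rho^{3/4}$. It does not depend on the rule, which completes the proof.
\end{proof}

The last theorem shows what is gained by letting each link read nearby links.

\begin{theorem}\label{th:radius}
Under the standing assumptions, let the weights be uniform and put $K=k+1$. There is a constant $C_1$, depending only on $\Lambda$, for which the following hold.
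\begin{enumerate}
\item[(a)] Let $\mathcal G$ be the path $0,1,\dots,D$. If $K\le D/3$ and $h^4\ge C_1DK$, then
\[
\eps_k^*\asymp D^{3/4}K^{-5/4}.
\]
The upper bound holds for every $h\ge1$.
\item[(b)] Let $\mathcal G$ be the complete binary tree of depth $D\ge3$ rooted at the leader. If $K<D$ and $h^4\ge C_1D$, then
\[
(1-K/D)^2D^{3/4}\lesssim\eps_k^*\lesssim D^{3/4}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound in (b) follows from Theorem~\ref{th:order}, since $\eps_k^*\le\eps_0^*$. The upper bound in (a) is constructed in Appendix~\ref{app:path}.

For the lower bounds, take a rule of radius $k$ and gap $\eps$, and apply \eqref{eq:modal} to the trajectories of Lemma~\ref{lem:odd}. Thus $F_{i,n}=b_nv_i$ and $R_i\le\eps$. Put $C_1=\max\{\rho_0,14\Lambda/\theta\}$. Let $\rho=C_1DK$ in (a) and $\rho=C_1D$ in (b). We consider only modes in the band $\theta\rho\le\kappa_n\le\rho/\theta$, for which $r+d_i\kappa_n\asymp\kappa_n$. Fix such a mode, drop the index $n$, and write $\lambda=r/\kappa$.

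(a) Cut the first $3KM$ edges into $M=\lfloor D/(3K)\rfloor\ge D/(6K)$ consecutive blocks of $3K$ edges. Let the profile $v^j$ vanish at the leader, increase by one on each of the middle $K$ edges of block $j$, and have no other increments. Let $v=\sum_jv^j$.

Under $v^j$, the first and last edges of block $j$, and all edges outside it, see only zero increments. An edge in block $j$ sees the same increments under $v$ as under $v^j$. By Lemma~\ref{lem:odd}(b), it follows that $y^v=\sum_jy^{v^j}$.

Consider $v^j$, and number the nodes of block $j$ by $l=0,\dots,3K$. Then $W^j_0=W^j_1=0$, and $W^j$ is constant from the end of the block onward. For $1\le l<3K$, equation \eqref{eq:modal} reads
\[
W^j_{l+1}-2W^j_l+W^j_{l-1}=\lambda(W^j_l-bv^j_l)-E^j_l .
\]
Summing twice shows that $w_j=\max_l|W^j_l|$ satisfies
\[
w_j\le\tfrac92K^2\lambda\,(w_j+K|b|)+3K\sum_{l=1}^{3K-1}|E^j_l| .
\]
As $\kappa\ge14rK^2$, we have $\tfrac92K^2\lambda\le\tfrac13$. Therefore $w_j\le\tfrac12K|b|+\tfrac92K\sum_l|E_l^j|$.

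Under $v$, the last edge of the path sees only zero increments. The residual of the last player is thus $E^v_D=\lambda(W_D^v-MKb)$, where $|W_D^v|\le\sum_jw_j$. Combining these facts gives
\[
|b|\le\frac9M\sum_{j,l}|E_l^j|+\frac{2\kappa}{rMK}|E_D^v| .
\]
Since $\kappa\lesssim DK$ and $MK\ge D/6$, the Cauchy--Schwarz inequality yields
\[
b^2\lesssim K^2\Big(\frac1{MK}\sum_{j,l}|E_l^j|^2+|E_D^v|^2\Big).
\]
Divide by $\kappa$ and sum over the band. There are fewer than $3MK$ pairs $(j,l)$, so the right side is at most $CK^2\eps$. By Lemma~\ref{lem:modes}(b), the left side is at least $c(DK)^{3/4}$. This proves (a).

(b) Give all nodes at depth $l$ the value $v_l=\max\{l-K,0\}$. Let $W_l$ and $E_l$ be the averages of $W$ and $E$ over depth $l$. By convexity, $\sum_n E_{l,n}^2/(r+3\kappa_n)\le\eps$ for $1\le l\le D$. The edges at the root see only zero increments, so $W_0=W_1=0$.

Put $\delta_l=W_l-W_{l-1}$ and $\delta_{D+1}=0$. Averaging \eqref{eq:modal} gives
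\begin{equation}\label{eq:tree}
\delta_l-2\delta_{l+1}=E_l-\lambda(W_l-bv_l),\qquad1\le l\le D.
\end{equation}
As $\delta_1=0$, summing $2|\delta_{l+1}|\le|\delta_l|+|\delta_l-2\delta_{l+1}|$ shows that $\sum_l|\delta_l|\le\sum_l|\delta_l-2\delta_{l+1}|$. Hence $w=\max_l|W_l|$ satisfies $w\le\sum_l|E_l|+\lambda D(w+|b|v_D)$. Since $\lambda D\le1/5$,
\[
w\le\tfrac54\sum_l|E_l|+\tfrac14|b|v_D .
\]
Now sum \eqref{eq:tree} against the probability weights $\beta_l=2^{l-1}/(2^D-1)$. The left side telescopes to zero. Because $\beta_D\ge1/2$, we obtain $\tfrac12|b|v_D\le w+\lambda^{-1}\sum_l\beta_l|E_l|$. With the bound on $w$ and $\lambda^{-1}\lesssim D$, this gives
\[
(1-K/D)^2b^2\lesssim\sum_{l=1}^D(1/D+\beta_l)E_l^2 .
\]
Divide by $\kappa$, sum over the band, and apply Lemma~\ref{lem:modes}(b).
\end{proof}

\section{Illustrative Examples}\label{sec:ex}
The weights are uniform in this section. Consider first a ring, for which $d=2$. Integrating \eqref{eq:edge} by parts shows that each link implements the rule of Theorem~\ref{th:const} by solving
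\[
\zeta g''''-g''+g=0,\qquad
\zeta g''(h)+\omega g'(h)=0,\qquad
\zeta g'''(h)=g'(h)+\omega g(h).
\]
Here $g(0)$ and $g'(0)$ are the relative position and velocity at time $\tau$. The link applies the relative input $\Re g''$. For nonreal $\zeta$, the function $g$ is a combination of four exponentials, so the computation is a $4\times4$ linear system.

The complex weight improves on real weights of the same scale. Take $\zeta=\lambda rD/d$ with $\lambda>0$ fixed. The upper-bound calculation in Theorem~\ref{th:const} applies with $A=1/(\sigma+\lambda)$ and $B=\lambda/(\sigma+\lambda)$. Now $AB>0$, and the profile $v^-$ attains the bound asymptotically. The constant $c_*$ is therefore replaced by
\[
I[(A+B)^2]=\frac{\sqrt2}4(1+\lambda)^2\lambda^{-5/4}.
\]
The minimum, at $\lambda=5/3$, is about $1.328$, which is more than twice $c_*$.

Consider next a platoon, that is, a path with $N$ followers. For long horizons, the gap has order $N^2$ under $\cR(r)$ and order $N^{3/4}$ under $\cR(N)$. By Theorem~\ref{th:radius}(a) and the monotonicity of $\eps_k^*$ in $k$, the gap can be kept bounded uniformly in $N$ and $T$ if and only if $k+1=\Omega(N^{3/5})$. On binary trees, in contrast, even a radius of half the depth leaves an unbounded gap.

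\section{Conclusion}\label{sec:con}
Under the standing assumptions, no edge rule of radius zero is a Nash equilibrium for all initial states once the depth is at least three. The best possible gap has order $\min\{h^3,D^{3/4}\}$, and the edge OCP reaches this order after a change of its control weight. With a complex weight it also reaches the best constant on $2$-connected regular graphs, for uniform weights and long horizons. The sharp constant on trees, the effect of the radius on general graphs, and the feedback version of the problem remain open.

\appendices

\section{Value of the Edge Problem}\label{app:value}
We prove Lemma~\ref{lem:value}. Put $g(t)=sG(t/s)$, $H=h/s$ and $Y=\int_0^H(G''^2+G^2)$. Then
\begin{equation}\label{eq:scale}
\rho\langle g,g\rangle+Q(g)=s^3Y+s\int_0^HG'^2+\omega\big(s^2G(H)^2+G'(H)^2\big).
\end{equation}
Let $P=\sqrt2G^2+2GG'+\sqrt2G'^2\ge0$. The usual linear-quadratic completion of squares reads
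\begin{equation}\label{eq:square}
G''^2+G^2=(G''+\sqrt2G'+G)^2-P' .
\end{equation}
The constraint $g\in f+X$ means $G(0)=\tau/s$ and $G'(0)=1$, so $\sqrt2\le P(0)\le\sqrt2+C/s$.

Choose the exponentially decaying solution of $G''+\sqrt2G'+G=0$ with these initial values. Then $Y\le P(0)$, and the remaining terms of \eqref{eq:scale} are at most $Cs^2$. This is the upper bound on $\Phi_f$. For $\Phi_1$ the initial values are $G(0)=1/s$ and $G'(0)=0$. The same choice gives $\Phi_1\le Cs^{-2}s^3=Cs$.

For the lower bound, let $g\in f+X$ be arbitrary and $H\ge1$. For some integer $j\in[1,H]$, the integral of $G''^2+G^2$ over $[j-1,j]$ is at most $2Y/H$. The Sobolev inequality on this unit interval gives $P(j)\le CY/H$. Integrating \eqref{eq:square} over $[0,j]$ gives $Y\ge\sqrt2-CY/H$. The claim now follows from \eqref{eq:scale}.

\section{Distribution of the Modes}\label{app:modes}
We prove Lemma~\ref{lem:modes}. Minimizing one coefficient at a time gives
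\[
\Phi_f(\rho)=Q(f)-\sum_n\frac{b_n^2}{\kappa_n+\rho}=m_\infty+S(\rho),
\qquad m_\infty=Q(f)-\sum_nm_n .
\]
Bessel's inequality for the $Q$-orthonormal system $\varphi_n/\sqrt{\kappa_n}$ gives $m_\infty\ge0$. Also $m_\infty\le\Phi_f(1)\le C$. Thus $\Phi_f-C\le S\le\Phi_f$. In the same way, the second sum in (a) is at most $\Phi_1(\rho)$. Part (a) follows from Lemma~\ref{lem:value}.

For (b), Lemma~\ref{lem:value} gives $S(\rho)\ge c\rho^{3/4}-C$ when $1\le\rho\le h^4$. The terms of $S(\rho)$ with $\kappa_n<\theta\rho$ add up to at most $2S(\theta\rho)$. Those with $\kappa_n>\rho/\theta$ add up to at most $2\theta S(\rho/\theta)$. If $\theta\rho\ge1$, part (a) bounds these two contributions by $C\theta^{1/4}\rho^{3/4}$. Each remaining term is at most $m_n$. It suffices to choose $\theta$ small and then $\rho_0$ large.

Part (c) follows Karamata's approximation argument. On the compact space $[0,\infty]$, let $\nu_\rho$ place mass $\rho^{-3/4}m_n/(1+\kappa_n/\rho)$ at each point $\kappa_n/\rho$. Let $\nu$ have density $\sigma^{-1/4}/(\pi(1+\sigma))$. For each fixed $\lambda>0$, Lemma~\ref{lem:value} and \eqref{eq:beta} give
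\[
\int\frac{1+\sigma}{\sigma+\lambda}\,d\nu_\rho=\frac{S(\lambda\rho)}{\lambda\rho^{3/4}}
\to\sqrt2\lambda^{-1/4}=\int\frac{1+\sigma}{\sigma+\lambda}\,d\nu .
\]
The case $\lambda=1$ bounds the total masses. The closed span of these integrands in $C[0,\infty]$ contains the constants, all functions $1/(\sigma+\lambda)$, and their derivatives in $\lambda$. It therefore contains all polynomials in $1/(1+\sigma)$, and equals $C[0,\infty]$ by the Weierstrass theorem. Hence $\nu_\rho\to\nu$ weakly. Applying this to $(1+\sigma)\Psi(\sigma)$ proves (c).

\section{An Order-Optimal Rule on the Path}\label{app:path}
We prove the upper bound in Theorem~\ref{th:radius}(a) by prescribing $W$ in each mode. Drop the index $n$, and put $\lambda=r/\kappa$ and $\gamma=(a^2+b^2)^{1/2}$. The rule will be linear, so we may assume $|z_e(0)|\le1$ on all edges. Then $|F_l-F_{l-1}|\le\gamma$.

If $\kappa>DK$, set $W_l=F_0$ for all $l$. Then $|E_l|\le rD\gamma/\kappa$.

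If $\kappa\le DK$, extend $\tilde F_l=F_l-F_0$ to $\mathbb Z$ by the reflections $\tilde F_{-l}=-\tilde F_l$ and $\tilde F_{2D+1-l}=\tilde F_l$. Its increments still have norm at most $\gamma$. Define $\vartheta>0$ by $2\cosh\vartheta=2+\lambda$. Let $\beta$ be the probability kernel with $\beta_j$ proportional to $\sinh((K-|j|)\vartheta)$ for $|j|\le k$, and $\beta_j=0$ otherwise. Set
\[
W=F_0+\beta*\tilde F .
\]
By symmetry $W_0=F_0$, so the leader's input is zero. Also $W_{D+1}=W_D$, so at every player the Laplacian of the path agrees on $W$ with the Laplacian of $\mathbb Z$.

On $\mathbb Z$, the sequence $(\lambda+L)\beta$ vanishes outside $\{0,\pm K\}$, equals $-\beta_k$ at $\pm K$, and has sum $\lambda$. Therefore
\[
E_l=\beta_k(2\tilde F_l-\tilde F_{l-K}-\tilde F_{l+K}).
\]
Convexity of $\sinh$ on $[0,\infty)$ gives $\beta_j\ge(K-|j|)\beta_k$ for $|j|\le k$. Summing over $j$ yields $\beta_k\le K^{-2}$, so $|E_l|\le2\gamma/K$.

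In both cases $|E_l|+|(LW)_l|\lesssim\gamma$. By \eqref{eq:modal}, the coefficients $(W_l-F_l)/\kappa$ are square summable over the modes, so they define $U_l\in X^q$. The difference $U_l-U_{l-1}$ uses only increments of $F$ within distance $k$, because folding $\mathbb Z$ onto the path does not increase distances. We have thus defined an edge rule of radius $k$.

Finally, in both cases $|E_l|^2\lesssim\gamma^2K^{-2}DK/(\kappa+DK)$. By \eqref{eq:modal} and Lemma~\ref{lem:modes}(a),
\[
R_l\lesssim K^{-2}\sum_n\frac{a_n^2+b_n^2}{\kappa_n}\,\frac{DK}{\kappa_n+DK}
\lesssim D^{3/4}K^{-5/4}.
\]

\end{document}
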